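\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}

\title{Stability of Speculative Queueing Networks\\ under Shortest-Queue Dispatching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A speculative cluster stops a job that exceeds a timeout and dispatches it again. Anselmi and Walton proved that, with random dispatching, such a network is stable when its nominal load is below one. They expected the same of join-the-shortest-of-$d$-queues, JSQ($d$). We show that the answer depends on the scheduling discipline.

Take $N\ge3$ identical servers and $d\ge2$ samples drawn with replacement. The load up to which JSQ($d$) is stable for all job size laws, all timeout sequences and all work-conserving head-of-the-line disciplines is exactly $1/\big(N(1-(1-1/N)^d)\big)$, which tends to $1/d$ as $N\to\infty$. Above this load we construct transient networks, with many timeouts, in which all servers follow the same local rule. With a single timeout, we obtain transience below load one under a coordinated priority rule.

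In contrast, first-come first-served (FCFS) loses no capacity, provided that the dispatcher perturbs queue lengths by an arbitrarily small relative noise. For any number of timeouts (measured in work), any server speeds and any sampling law common to all attempts, the network is stable if and only if its Foss--Chernova load is below one. The proof compares the arc lengths of the arrival and departure paths of each server. FCFS without the noise remains open.
\end{abstract}

\section{Introduction}

Large clusters have two common defenses against long delays. \emph{Speculation} stops a job that runs past a timeout and launches it again. \emph{Shortest-queue dispatching}, JSQ($d$), sends a job to the least occupied of $d$ randomly sampled servers. Each is safe when used alone: identical servers are stable whenever they are offered less work than they can process. Anselmi and Walton \cite{AW} proved this for speculation with one timeout and random dispatching. Bramson \cite{B11} proved it for JSQ($d$) without re-execution. Both results cover a wide class of scheduling disciplines.

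What happens when the two are combined? In their conclusions, Anselmi and Walton state the belief that JSQ($d$) and join-the-idle-queue (JIQ) leave the stability region unchanged. They also expect their results to extend to several timeouts. These questions matter for timeout design. The optimal timeout of \cite{AW} minimizes the nominal load, and the case for this choice is that the load determines stability.

\subsection{Model, Results and Contributions}

We consider parallel servers fed by a Poisson stream. A job may time out several times, and all its attempts are dispatched by the same rule. The rule has a tolerance $\varepsilon\ge0$: queue lengths are compared up to a random relative error of at most $\varepsilon$. Ordinary JSQ($d$) has $\varepsilon=0$.

\begin{itemize}
\item \emph{FCFS attains the full stability region when $\varepsilon>0$} (Theorem~\ref{th:fcfs}). The necessary and sufficient condition is the one that Foss and Chernova \cite{FC} found for jobs served only once. We allow heterogeneous speeds, any sampling law and general job sizes with finite means. The result holds for general multiclass jobs with feedback.

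\item \emph{Under other disciplines, $d$ choices can cost a factor close to $d$ in capacity} (Theorem~\ref{th:sharp}). For $N\ge3$ identical servers, sampling with replacement and $\varepsilon\in[0,1]$, we find the exact worst-case threshold. The unstable networks use many timeouts. They are completely symmetric, and they become stable if jobs are dispatched at random.

\item \emph{One timeout is enough to lose capacity} (Theorem~\ref{th:one}). The example has ten identical servers and ordinary JSQ(2). Its servers change their priorities on a common timetable. Thus the belief about JSQ($d$) fails for general work-conserving disciplines.
\end{itemize}

For JIQ the belief is correct under every work-conserving head-of-the-line discipline, if jobs that find no idle server are assigned in proportion to speed (Proposition~\ref{pr:any}).

\subsection{Organization}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} defines the network. Section~\ref{sec:stab} gives the stability results and Section~\ref{sec:loss} the instability results. Section~\ref{sec:conc} lists open questions. The proofs follow the references.

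\section{Literature Review}\label{sec:lit}

JSQ($d$) goes back to \cite{VDK,M}, and JIQ to \cite{Lu}. For jobs that leave after one service, Foss and Chernova \cite{FC} determined the stability region under FCFS and a general sampling law. Bramson \cite{B11} extended their result to all non-idling disciplines. He also showed that JSQ can produce far larger workloads than random assignment, although the system remains stable.

The closest work with feedback is by Dai, Hasenbein and Kim \cite{DHK}. They study generalized Jackson networks with JSQ routing, in which service laws belong to the stations. They characterize stability for two stations and under a homogeneity condition on the routing. In a speculative network, the service law depends on how often the job has timed out. A short queue may then hide a large workload, and the mixture of arriving jobs depends on past congestion. Earlier stability results for speculation \cite{AW} use static routing, as does the related TAGS scheme \cite{HB}.

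Shortest-queue routing is known to be unstable in some systems with nonidentical servers, because jobs reach servers that process them inefficiently \cite{Sh}. It can also be unstable when the dispatcher makes errors \cite{MP}. Our examples need neither feature. They belong to the family of blocking and starvation examples for multiclass networks \cite{KS,RS,B94}. In particular, we borrow from \cite{B94} the use of a long run of quick visits to hold jobs behind a slow one. In those examples the routes are fixed, whereas here a symmetric load balancer creates the imbalance.

Subcritical FCFS networks can be unstable \cite{B94}. Bramson \cite{B96} proved stability when all classes at a station have the same mean service time. His Lyapunov function integrates an entropy of the arrival rates over the contents of each queue. Our FCFS proof follows this idea with a weighted maximum norm in place of the entropy. It allows unequal means and uses instead the fact that dispatching ignores classes. We pass from fluid to stochastic stability by the method of \cite{RS,Dai}.

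\section{Speculative Queueing Network}\label{sec:model}

\subsection{Dynamics and Assumptions}

There are $N$ servers with infinite buffers and speeds $\mu_i>0$. Jobs arrive in a Poisson process of rate $\Lambda$. Each job carries an independent copy of a vector $(\eta_1,\dots,\eta_L)$ of positive requirements. The joint law is arbitrary, subject to $\E[\eta_L]<\infty$.

The timeouts $\tau_1,\dots,\tau_{L-1}\in(0,\infty)$ are measured in units of work, and $\tau_L=\infty$. The $k$-th \emph{attempt} of a job, said to have \emph{level} $k$, uses $\eta_k\wedge\tau_k$ units of work. The job then leaves if $\eta_k\le\tau_k$. Otherwise it is dispatched again, possibly to the same server. Simultaneous events are handled in a fixed order. The mean work per job is
\[
w=\sum_{k=1}^L\E\big[(\eta_k\wedge\tau_k)\,\mathbb I_{\{\eta_j>\tau_j\text{ for all }j<k\}}\big].
\]

Let $Q_i$ be the number of jobs at server $i$. Under the rule JSQ$_\varepsilon$, each attempt independently draws a nonempty set $S$ of servers from a fixed law. It also draws independent variables $U_i$, uniform on $[1,1+\varepsilon]$. It joins the server $i\in S$ that minimizes
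\[
(1+Q_i)\,U_i ,
\]
with ties broken uniformly. This is ordinary JSQ on $S$ whenever some sampled server has $1+Q_i\le1/\varepsilon$. We write JSQ$_\varepsilon(d)$ when $S$ consists of $d$ uniform draws with replacement.

The \emph{nominal load} is
\begin{equation}\label{eq:rho}
\rho=\Lambda w\,\max_{B\ne\emptyset}\frac{\pi(B)}{\mu(B)},\qquad
\pi(B)=\pp(S\subseteq B),\qquad \mu(B)=\sum_{i\in B}\mu_i .
\end{equation}
For JSQ$_\varepsilon(d)$ on unit-speed servers, $\pi(B)=(|B|/N)^d$ and $\rho=\Lambda w/N$.

\subsection{Scheduling Disciplines}

Throughout, a \emph{discipline} is work-conserving and head-of-the-line: at each server, attempts of the same class are served one at a time in order of arrival. For a speculative network, the class is the level. Decisions may depend on the state of the whole network and on auxiliary variables such as timers, which are reset when the network empties.

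Besides FCFS, we use the following local rule.

\begin{definition}[Batching]\label{def:batch}
A server that becomes free chooses a waiting attempt of the lowest level and serves it without preemption. If only level-$L$ attempts are waiting, it serves all those present at that moment, called a \emph{batch}, before choosing again.
\end{definition}

\section{Stability}\label{sec:stab}

\subsection{Multiclass Representation}\label{sec:multi}

The results of this section hold for a more general job model with finitely many classes. A new job has class $k$ with probability $\alpha_k$. Each class-$k$ attempt independently draws a pair consisting of a size and an outcome, which may depend on each other. The size is positive, with mean $s_k<\infty$. The outcome is a new attempt of class $l$ with probability $P_{kl}$, and departure otherwise.

We assume that $P$ has spectral radius below one and that $c=\sum_{m\ge0}(P^\top)^m\alpha$ has positive entries. Then $w=s\cdot c$. A speculative network is the case in which the classes are the reachable levels. The pair for level $k$ is drawn conditionally on the first $k-1$ attempts having timed out.

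\subsection{Markov and Fluid Model}

The state $X(t)$ records the ordered classes in each queue, the remaining sizes and the outcomes of attempts already begun, and the auxiliary variables. We consider disciplines for which $X$ is a time-homogeneous strong Markov process. Let $|x|$ be the number of jobs plus the remaining sizes of the attempts already begun.

\begin{definition}
The network is \emph{stable} if it empties in finite mean time from every state and its busy periods have finite mean. It is \emph{transient} if $|X(t)|\to\infty$ almost surely from every state.
\end{definition}

A stable network regenerates when it empties, and is therefore positive Harris recurrent.

For class $k$ at server $i$, let $Q_{ik}(t)$ be the number of jobs present. Let $A_{ik}(t)$ and $D_{ik}(t)$ count the attempts received and ended in $(0,t]$, and let $T_{ik}(t)$ be the time spent serving them. We write $A_i$ and $D_i$ for the vectors indexed by $k$.

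The \emph{noise} of a path on $[0,t_0n]$ is the largest absolute value of the following processes:
\begin{itemize}
\item the centered external arrival counts of each class;
\item for each $(i,k)$, the centered partial sums of sizes and of outcome indicators, over the attempts begun after time $0$;
\item $A_{ik}$ minus the sum, over class-$k$ dispatches, of the conditional probability of choosing $i$.
\end{itemize}
If $|X(0)|=O(n)$, the expected number of attempts in this period is $O(n)$. The noise is then $o(n)$ in probability, by the law of large numbers and Doob's inequality. If the size of each class is deterministic, Doob's inequality gives
\begin{equation}\label{eq:doob}
\pp(\text{noise}>n^{2/3})=O(n^{-1/3}).
\end{equation}

A \emph{fluid limit} is a uniform limit on $[0,t_0]$ of $n^{-1}(Q,A,D,T)(n\,\cdot)$, along paths with $n\to\infty$, $|X(0)|=O(n)$ and noise $o(n)$. We also require the scaled initial remaining sizes to converge, to limits $V_{ik}$. Every such sequence of paths has a subsequence with a Lipschitz fluid limit. Indeed, $T$ is Lipschitz, it controls the increments of $D$, and these control the increments of $A$.

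We keep the same letters for the limit. At almost every time,
\begin{gather}
Q_{ik}=Q_{ik}(0)+A_{ik}-D_{ik},\qquad s_kD_{ik}=(\mu_iT_{ik}-V_{ik})^+,\label{eq:f1}\\
\lambda:=\sum_iA_i'=\Lambda\alpha+P^\top\sum_iD_i',\label{eq:f2}\\
\sum_kT_{ik}'=1\quad\text{if}\quad W_i:=\sum_k\big[s_kQ_{ik}+(V_{ik}-\mu_iT_{ik})^+\big]>0.\label{eq:f3}
\end{gather}
A time is \emph{regular} if all the functions under discussion are differentiable there.

We use two criteria of a standard type. The first is that of \cite{Dai}. Since our routing depends on the state, we include a proof.

\begin{proposition}\label{pr:crit}
\leavevmode
\begin{enumerate}
\item[(a)] If, for some $t_0$, every fluid limit with $n=|X(0)|$ has $W(t_0)=0$, then the network is stable.
\item[(b)] Let the size of each class be deterministic. Let $\mathcal G$ be a set of states, each with a \emph{scale} $n(x)$ that is of the same order as $|x|$ when either is large. Suppose that states of $\mathcal G$ of arbitrarily large scale are reached from the empty state with positive probability. Suppose also that there are $t_0<\infty$ and $r>1$ with the following property. In any sequence of paths that start in $\mathcal G$ at scales $n\to\infty$ and have a fluid limit, all but finitely many visit $\mathcal G$ at scale at least $rn$, before time $t_0n$ and before emptying. Then the network is transient.
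\end{enumerate}
\end{proposition}

\subsection{Fluid Stability and Positive Harris Recurrence}

Our first main result gives the stability region under FCFS.

\begin{theorem}\label{th:fcfs}
Consider the job model of Section~\ref{sec:multi}, with FCFS servers of arbitrary speeds. Let all attempts be dispatched by JSQ$_\varepsilon$ with the same sampling law, where $\varepsilon>0$. Then the network is stable if and only if $\rho<1$.
\end{theorem}

The tolerance $\varepsilon$ may be arbitrarily small and does not depend on the load.

The proof treats $A_i$ and $D_i$ as curves in the space of class counts. An FCFS server traces the curve of its arrivals again, at a different speed. Apart from the initial jobs, its departure curve is therefore no longer than its arrival curve, in any norm. We find a norm in which the departure curves together grow strictly faster than the arrival curves whenever the fluid is nonzero. The fluid must then vanish in bounded time.

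\begin{remark}\label{rem:eps}
We use $\varepsilon>0$ only to show that all long queues receive the same mixture of classes at fluid scale. When $\varepsilon=0$, two long queues may stay within a few jobs of each other. The choice between them could then be correlated with the class of the arriving attempt.
\end{remark}

For general disciplines, an adaptation of the Lyapunov function of \cite{AW} gives a sufficient condition.

\begin{proposition}\label{pr:any}
Suppose that, whenever server $i$ is nonempty, each attempt joins it with conditional probability at most $b_i>0$. If $\Lambda w\,b_i<\mu_i$ for all $i$, then the network is stable under every discipline.
\end{proposition}

With $b_i=\mu_i/\sum_j\mu_j$, the condition is $\Lambda w<\sum_j\mu_j$. This covers random dispatching in proportion to speed. It also covers JIQ, which uses an idle server if one exists and otherwise dispatches at random in the same way.

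\section{Loss of Capacity}\label{sec:loss}

In this section the servers have unit speed and the rule is JSQ$_\varepsilon(d)$. Put
\[
b=1-(1-1/N)^d,\qquad \rho^*=\frac1{Nb}.
\]
Since $b$ is the probability that a given server is sampled, Proposition~\ref{pr:any} gives stability for $\rho<\rho^*$. This bound allows one server to win every comparison in which it takes part. Although load balancing is meant to prevent that, the bound cannot be improved.

\subsection{The Worst-Case Threshold}

\begin{theorem}\label{th:sharp}
Let $N\ge3$, $d\ge2$ and $\varepsilon\in[0,1]$.
\begin{enumerate}
\item[(a)] Every speculative network with $\rho<\rho^*$ is stable under every discipline.
\item[(b)] For every $\rho\in(\rho^*,1)$, there are a job size law and a finite nondecreasing sequence of timeouts such that the network with load $\rho$ is transient when all servers use the batching discipline.
\end{enumerate}
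\end{theorem}

For example, $\rho^*=3/5$ when $N=3$ and $d=2$, and $\rho^*\to1/d$ as $N\to\infty$. The networks in (b) are stable under random dispatching, by Proposition~\ref{pr:any}. If $\varepsilon>0$, they are also stable under FCFS, by Theorem~\ref{th:fcfs}.

The mechanism is a cycle in which nearly all the work lies in the final attempts. While server~1 works through a long batch, the other servers fall idle. Even so, almost no new job reaches its final attempt, because one of its many short attempts samples only server~1 and waits there.

When the batch ends, server~1 has the longest queue, so the jobs that it releases go elsewhere. This makes it the shortest queue just as these jobs time out for the last time. It collects a fraction $b$ of the final attempts instead of $1/N$. Work $M$ thus takes time $bM$ to clear, during which new work $N\rho bM>M$ arrives.

\subsection{A Single Timeout}

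The construction above uses a number of timeouts of order at least $N^d$. If the servers may coordinate their priorities, one timeout already causes some loss.

\begin{theorem}\label{th:one}
Let $N=10$, $d=2$ and $\varepsilon=0$. There is a speculative network with one timeout and $\rho<1$ that is transient under a discipline in which the servers switch priority between first and second attempts on a common timetable.
\end{theorem}

\section{Conclusions}\label{sec:conc}

Speculation and JSQ($d$) do not combine safely under all work-conserving disciplines. On many identical servers, the worst case retains only about $1/d$ of the capacity. JIQ with speed-proportional fallback avoids the loss, and so does FCFS with an arbitrarily small tolerance. In those two settings, timeouts that minimize the mean work $w$ also maximize capacity.

Three questions remain open.
\begin{itemize}
\item Does Theorem~\ref{th:fcfs} hold for $\varepsilon=0$? For ordinary JSQ($d$) on identical FCFS servers, we prove stability only for $\rho<\rho^*$.
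\item What is the worst-case threshold for a fixed number of timeouts, or for static priorities?
\item What is the threshold when sampling is without replacement? Our counterexamples use the event that all $d$ samples coincide.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AW} J. Anselmi and N. Walton. Stability and optimization of speculative queueing networks. arXiv:2104.10426, 2021.
\bibitem{B94} M. Bramson. Instability of FIFO queueing networks. \emph{Ann. Appl. Probab.} 4:414--431, 1994.
\bibitem{B96} M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Syst.} 22:5--45, 1996.
\bibitem{B11} M. Bramson. Stability of join the shortest queue networks. \emph{Ann. Appl. Probab.} 21:1568--1625, 2011.
\bibitem{Dai} J. G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5:49--77, 1995.
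\bibitem{DHK} J. G. Dai, J. J. Hasenbein and B. Kim. Stability of join-the-shortest-queue networks. \emph{Queueing Syst.} 57:129--145, 2007.
\bibitem{FC} S. Foss and N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. \emph{Queueing Syst.} 29:55--73, 1998.
\bibitem{HB} M. Harchol-Balter. Task assignment with unknown duration. \emph{J. ACM} 49(2), 2002.
\bibitem{KS} P. R. Kumar and T. I. Seidman. Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems. \emph{IEEE Trans. Automat. Control} 35(3), 1990.
\bibitem{Lu} Y. Lu, Q. Xie, G. Kliot, A. Geller, J. Larus and A. Greenberg. Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services. \emph{Perform. Eval.} 68:1056--1071, 2011.
\bibitem{M} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12(10), 2001.
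\bibitem{MP} P. Moyal and O. Perry. Stability of parallel server systems. arXiv:1904.10331, 2019.
\bibitem{RS} A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. \emph{Probl. Inf. Transm.} 28(3), 1992.
\bibitem{Sh} A. Sharifnia. Instability of the join-the-shortest-queue and FCFS policies in queueing systems and their stabilization. \emph{Oper. Res.} 45(2), 1997.
\bibitem{VDK} N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32(1), 1996.
\end{thebibliography}

\section*{Proof of Proposition~\ref{pr:crit}}

From any state with $|x|\le R$, the network empties within a fixed time $t_R$ with probability bounded away from zero. By work conservation, it suffices that no job arrives and that the jobs present need at most twice their expected remaining work.

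(a) Let $n=|x|\to\infty$. Then $|X(t_0n)|/n\to0$ in probability. Otherwise we could select paths with noise $o(n)$ whose fluid limit has $W(t_0)\ne0$.

These variables are uniformly integrable. Indeed, $|X(t_0n)|$ is at most $n$, plus the number of arrivals, plus the total size of all future attempts of the initial and arriving jobs. This last quantity is stochastically dominated by a sum of i.i.d.\ integrable variables, one for each job. Hence $\E_x|X(t_0|x|)|\le|x|/2$ for all $|x|$ larger than some $R$.

By iteration, the mean time to reach $\{|x|\le R\}$ is at most $2t_0|x|$. From this set, the network empties within time $t_R$ with probability bounded below, and $\E|X(t_R)|$ is bounded. Repeating these trials gives a mean emptying time of $O(1+|x|)$. Finally, the state at the start of a busy period has an integrable norm.

(b) Taking subsequences shows that, for all large $n$, \emph{every} path that starts in $\mathcal G$ at scale $n$ and has noise at most $n^{2/3}$ makes the stated visit. By \eqref{eq:doob} and the strong Markov property, the probability that this ever fails on repetition is
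\[
O\Big(\sum_{j\ge0}(r^jn)^{-1/3}\Big),
\]
which is below one for large $n$. The visit times cannot accumulate, since unbounded scales require infinitely many arrivals. Thus a busy period is infinite with positive probability, and almost surely the network is eventually never empty. By the first paragraph and the conditional Borel--Cantelli lemma, it then eventually leaves each set $\{|x|\le R\}$ forever. \qed

\section*{Proof of Theorem~\ref{th:fcfs}}

\noindent\textbf{Necessity.}
Suppose that the network is stable. At an emptying time $t$, the servers in $B$ have performed every attempt with $S\subseteq B$ of every job that has arrived. As $t\to\infty$, this work is $(\Lambda w\pi(B)+o(1))t$. By regeneration, the network is empty for a positive fraction of the time. Hence $\Lambda w\pi(B)<\mu(B)$ for every nonempty $B$.

\medskip\noindent\textbf{The norm.}
Now let $\rho<1$. For $\gamma>1$ close to one, define $g=\sum_{m\ge0}(\gamma P^\top)^m\alpha$. Since $g\to c$ as $\gamma\downarrow1$, we can fix $\gamma>1$ such that
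\begin{equation}\label{eq:g}
g=\alpha+\gamma P^\top g,\qquad \gamma\rho\,(s\cdot g)\le w .
\end{equation}
Set $\|x\|=\max_k|x_k|/g_k$. Fix a fluid limit with $n=|X(0)|$, and let
\[
\Delta(t)=\sum_i\big(\|D_i'(t)\|-\|A_i'(t)\|\big).
\]

\medskip\noindent\textbf{Step 1: an upper bound from FCFS.}
We claim that, for $\sigma<t$,
\begin{equation}\label{eq:arc}
\int_\sigma^t\Delta\le C\sum_iQ_i(\sigma),\qquad C=1/\min_kg_k .
\end{equation}
Fix a server $i$ and a partition $\sigma=\sigma_0<\dots<\sigma_M=t$. The server first ends the attempts present at time $\sigma$, and then the later ones in order of arrival. The attempts ended in one interval of the partition are therefore some of the former, followed by a consecutive run of the latter.

Passing to the limit along a subsequence, we obtain times $\sigma=r_0\le\dots\le r_M\le t$ and vectors $e_l\ge0$ such that
\[
D_i(\sigma_l)-D_i(\sigma_{l-1})=e_l+A_i(r_l)-A_i(r_{l-1}),\qquad \sum_{l,k}e_{lk}\le Q_i(\sigma).
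\]
Consequently,
\[
\sum_l\|D_i(\sigma_l)-D_i(\sigma_{l-1})\|\le CQ_i(\sigma)+\int_\sigma^t\|A_i'\| .
\]
Since $D_i$ is Lipschitz, the supremum of the left side over partitions is $\int_\sigma^t\|D_i'\|$. Summing over $i$ proves \eqref{eq:arc}.

\medskip\noindent\textbf{Step 2: long queues receive the same mixture.}
For $q\in\mathbb R_+^N$, let
\[
\theta_i(q)=\pp\big(i\in S,\ q_iU_i<q_jU_j\text{ for all }j\in S\setminus\{i\}\big).
\]
This function is invariant under scaling of $q$. If $q_i>0$, the events $q_iU_i=q_jU_j$ have probability zero because $\varepsilon>0$. So $\theta_i$ is continuous at such $q$.

Fix a regular time $t$ and let $B=\{i:Q_i(t)>0\}$. For $i\in B$, an attempt of any class dispatched near time $nt$ joins $i$ with conditional probability close to $\theta_i(Q(t))$. As the noise is $o(n)$,
\begin{equation}\label{eq:blind}
A_i'(t)=\theta_i(Q(t))\,\lambda(t)\quad(i\in B),\qquad \sum_{i\in B}\theta_i(Q(t))=\pi(B).
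\end{equation}
The second identity holds because a server in $B$ is selected exactly when $S\subseteq B$.

\medskip\noindent\textbf{Step 3: a lower bound from the load.}
The attempts initially in service have ended by time $t_*=1/\min_i\mu_i$. Let $t>t_*$ be regular with $B\ne\emptyset$. Write $\pi=\pi(B)$ and $z=\sum_{i\in B}D_i'(t)$. By \eqref{eq:f1} and \eqref{eq:f3},
\begin{equation}\label{eq:z}
\mu(B)=s\cdot z\le(s\cdot g)\|z\| .
\end{equation}
For $i\notin B$, each $Q_{ik}$ has a minimum at $t$, so $D_i'=A_i'$. By \eqref{eq:f2}, \eqref{eq:blind} and \eqref{eq:g}, we have componentwise
\[
\lambda=\Lambda\alpha+P^\top\big(z+(1-\pi)\lambda\big)
\le\max\Big\{\Lambda,\ \frac{\|z\|+(1-\pi)\|\lambda\|}{\gamma}\Big\}\,g .
\]
If $\|\lambda\|\le\Lambda$, then \eqref{eq:rho}, \eqref{eq:z} and \eqref{eq:g} give
\[
\gamma\pi\|\lambda\|\le\gamma\rho\,\mu(B)/w\le\|z\|.
\]
Otherwise $(\gamma-1+\pi)\|\lambda\|\le\|z\|$. Since $\gamma\pi\le\gamma-1+\pi$, we again get $\gamma\pi\|\lambda\|\le\|z\|$. In both cases,
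\[
\Delta(t)=\sum_{i\in B}\|D_i'\|-\pi\|\lambda\|\ge\Big(1-\frac1\gamma\Big)\|z\|
\ge\Big(1-\frac1\gamma\Big)\frac{\min_i\mu_i}{s\cdot g}=:\Delta_0>0 .
\]
When $B=\emptyset$, we have $\Delta(t)=0$.

By \eqref{eq:arc}, the total time after any $\sigma\ge t_*$ during which $Q\ne0$ is at most $C\sum_iQ_i(\sigma)/\Delta_0$. Taking $\sigma=t_*$ shows that $Q$ reaches zero before
\[
t_0=t_*+1+C(1+\Lambda t_*)/\Delta_0 .
\]
Taking for $\sigma$ the time at which it does so shows that it stays there. Proposition~\ref{pr:crit}(a) completes the proof. \qed

\section*{Proof of Proposition~\ref{pr:any}}

Let $h=(I-P)^{-1}s$, so that $w=\alpha\cdot h$ and $Ph=h-s$. The fluid work in attempts not yet dispatched is $R=\sum_{i,k}(Ph)_kQ_{ik}$. By \eqref{eq:f2},
\[
R'=(Ph)\cdot\Big(\lambda-\sum_iD_i'\Big)=\Lambda w-s\cdot\lambda .
\]
If $W_i(t)>0$, server $i$ is nonempty near time $nt$. Hence
\[
W_i'=s\cdot A_i'-\mu_i\le b_i\,s\cdot\lambda-\mu_i .
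\]
Let $G=R+\max_iW_i/b_i$. At a regular time with $G>0$, any maximizing index $i$ has $W_i>0$, and
\[
G'=R'+W_i'/b_i\le\Lambda w-\mu_i/b_i<0 .
\]
Thus $G$ vanishes after a bounded time, and Proposition~\ref{pr:crit}(a) applies. \qed

\section*{Proof of Theorem~\ref{th:sharp}}

Part (a) is Proposition~\ref{pr:any} with $b_i=b$. We prove (b).

\medskip\noindent\textbf{Dispatching facts.}
Put
\[
a=N^{-d},\qquad b_2=(1-1/N)^d-(1-2/N)^d,\qquad \bar b=\frac{1-b}{N-1}.
\]
Here $a$ is the probability that only server~1 is sampled. Likewise, $b_2$ is the probability that a given $j\ne1$ is sampled and server~1 is not. We have
\begin{equation}\label{eq:const}
Nab<\bar b\le b_2<b,\qquad \frac{1-a}{N-1}\ge4a .
\end{equation}
The first inequality holds because $\bar b=(N-1)^{d-1}a$ and $Nb<d\le2^{d-1}$. The second is a union bound, and the third uses $d\ge2$. The last follows from $(N^d-1)/(N-1)\ge N+1$.

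At regular times, a fluid limit divides the flow of each level as follows.
\begin{itemize}
\item[(D1)] Each server receives a fraction between $a$ and $b$.
\item[(D2)] If $Q_i>Q_j$, then $i$ receives no more than $j$.
\item[(D3)] If $Q_1>2Q_j$ for all $j\ne1$, then server~1 receives the fraction $a$.
\item[(D4)] If $Q_j>2Q_1$ for all $j\ne1$, then server~1 receives the fraction $b$ and every other server at most $b_2$.
\end{itemize}
Each statement holds for the dispatching probabilities near time $nt$, and so passes to the limit. For (D2), exchange the roles of $i$ and $j$ in $(S,U)$ and in the tie-breaking. For (D3) and (D4), use $\varepsilon\le1$.

\medskip\noindent\textbf{The network.}
Let $\delta>0$ be small. Constants in $O(\cdot)$ depend only on $N$, $d$ and $\rho$. Choose $K$ with $(1-a)^K\le\delta$, and let $L=2K+2$. Levels $1,\dots,2K$ are \emph{short}, and the first $K$ of them are \emph{early}. We write $H=2K+1$, and call $F=2K+2$ the \emph{final} level. Set
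\[
p=\delta^{2K+1},\qquad u=\frac{a^{2K}p}{2N}\le\delta p .
\]
The timeout is $u$ at the short levels and $\delta$ at level $H$. Independently for each $k<L$, let $\eta_k=\tau_k$ with probability $1-\delta$, and $\eta_k>\tau_k$ otherwise. Let $\eta_L=1/p$. The size of each level is then deterministic.

Give a level-$k$ job the \emph{mass} $\delta^{-(k-1)}$, and let $x_{ik}$ be the fluid mass of level $k$ at server $i$. Fluid mass enters at rate $\Lambda$ and is conserved from one level to the next. A unit of mass requires work
\[
m_k=u\delta^{k-1}\quad(k\le2K),\qquad m_H=p,\qquad m_F=1 .
\]
In total, it needs at most $2u$ at the short levels and at most $2p$ at the nonfinal levels. Thus $w=1+O(p)$. We set $\Lambda=N\rho/w$ and $\nu=N\rho b>1$. Then $\Lambda b=\nu+O(\delta)$ and $1<\Lambda<N$.

Suppose that some server does only final work during $[\sigma,t]$. By (D1), it retains at least a fraction $a$ of the flow of every nonfinal level. By induction on $k$, the mass dispatched to level $k+1$ during $[\sigma,t]$ is at most
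\begin{equation}\label{eq:trap}
(1-a)^k\Lambda(t-\sigma)+\sum_{l\le k}(1-a)^{k-l}\sum_ix_{il}(\sigma).
\end{equation}

\medskip\noindent\textbf{The set $\mathcal G$.}
Consider a state in which server~1 is serving a batch. Its scale is
\[
n=(\text{total early mass})+\Lambda\times(\text{remaining work of the batch}).
\]
Write $\beta n$ for the remaining work of the batch, and let $\kappa=(b-b_2)/(2\nu)$. The state belongs to $\mathcal G$ if:
\begin{itemize}
\item[(G1)] every server $j\ne1$ has final mass at most $(\beta-\kappa)n$;
\item[(G2)] the total mass at levels $K+1,\dots,H$, plus the final mass at server~1 outside the batch, is at most $\sqrt\delta\,n$.
\end{itemize}
For fixed $\delta$, the scale is of the same order as $|x|$.

Large scales are reachable from the empty state. With positive probability, any prescribed number of jobs arrive within time $u$, all their attempts go to server~1, all their nonfinal attempts time out, and no other job arrives. The first batch then starts with the other servers empty and $\beta=1/\Lambda>\kappa$.

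We now follow an arbitrary fluid limit started in $\mathcal G$ through one cycle. The total mass stays $O(1)$, so the total nonfinal work performed in the cycle is $O(p)$.

\medskip\noindent\textbf{Step 1: server 1 collects the new jobs.}
Server~1 does only final work on $[0,\beta]$. By \eqref{eq:trap} and (G2), the mass reaching levels $H$ and $F$ in this period is $O(\sqrt\delta)$. Hence $x_{jF}(t)\le(x_{jF}(0)-t)^++O(\sqrt\delta)$. By (G1),
\begin{equation}\label{eq:drain}
x_{jF}(\beta-\kappa/2)=O(\sqrt\delta)\qquad(j\ne1).
\end{equation}

We claim that the other servers hold no fluid at time $\beta$. Define
\[
\psi_F=1,\qquad \psi_k=m_k+(1-a)\psi_{k+1},\qquad \Psi=\sum_{j\ne1}\sum_k\psi_kx_{jk}.
\]
All $\psi_k$ are at most $2$, and $\psi_k=O(\delta)$ at the early levels. By (D1), at most a fraction $1-a$ of each flow goes to the servers $j\ne1$. Therefore $\Psi'$ is at most $\Lambda\psi_1$ minus the total rate at which these servers work. In particular, $\Psi'\le-1/2$ when $\Psi>0$.

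The nonfinal part of $\Psi$ starts at $O(\sqrt\delta)$ and has derivative at most $\Lambda\psi_1=O(\delta)$. With \eqref{eq:drain}, this gives $\Psi(\beta-\kappa/2)=O(\sqrt\delta)$. So $\Psi(\beta)=0$ for small $\delta$.

When the batch ends, all the fluid is therefore at server~1. Its short mass is $1+O(\sqrt\delta)$, by the definition of the scale. Its other mass is $O(\sqrt\delta)$.

\medskip\noindent\textbf{Step 2: server 1 is longest and the jobs move away.}
Restart the clock. Let $t_1$ be the first time at which server~1 has no short fluid. Until then it serves only short attempts, ending them at rate $1/u$. The available short work is at most $2u(2+\Lambda t_1)$, so $t_1=O(u)$.

We first show that no other server is held up by a batch. Let $Z(t)$ be the fluid number of level-$H$ attempts ended by time $t\le t_1$. Then $Z'\le N/\delta$. At a regular time with $Z'>0$, some server $j\ne1$ is working on level $H$. It therefore has no short fluid, and $D_{jk}'=A_{jk}'\ge a\lambda_k$ at each short level. This gives
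\[
\lambda_{k+1}\ge\delta(D_{1k}'+a\lambda_k)\quad(k\le2K),
\qquad\text{so}\qquad
a\lambda_H\ge\frac{(a\delta)^{2K}}u=\frac{2N}\delta\ge2Z' .
\]
By (D1), it follows that $Q_{jH}(t)\ge2Z(t)-Z(t)=Z(t)$ for \emph{every} $j\ne1$.

Consider the last batch, if any, that server $j\ne1$ starts during this step. It starts when $j$ has no level-$H$ job. At the limiting start time we therefore have $Z=0$, so no final fluid has yet reached $j$. A batch already running at time $0$ also contains no fluid, by Step~1. Thus the batches of $j$ up to time $t_1$ contain no fluid at all.

Consequently, the servers $j\ne1$ serve short attempts at full speed whenever they hold short fluid. The fluid number $Y$ of short attempts at these servers satisfies
\begin{equation}\label{eq:Y}
Y'\le\Lambda+\frac{\delta N}u-\frac1u<0\qquad\text{when }Y>0 .
\end{equation}
Hence $Y=0$ throughout. Also, the level-$H$ mass served by time $t_1$ is at most $Nt_1/p=O(\delta)$.

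Measure queue lengths by $\ell_i=Q_i/\delta^{2K}$. A unit of mass contributes $1$ to $\ell_i$ at level $H$, and $\delta$ at level $F$. At a short level it contributes between $1/\delta$ and $\delta^{-2K}$. Thus $\ell_j\le2$ for $j\ne1$, and (D3) applies while the short mass at server~1 exceeds $4\delta$. Once that mass has fallen to $4\delta$, only $O(\delta)$ further mass reaches level $H$ in this step.

For $j\ne1$, the length $\ell_j$ is within $O(\delta)$ of the level-$H$ mass that $j$ has received. By (D2), the difference between two such received masses cannot increase while it exceeds a suitable multiple of $\delta$. They therefore stay within $O(\delta)$ of each other.

At time $t_1$ there is no short fluid, and for some number $\zeta$,
\begin{equation}\label{eq:H}
x_{1H}=a+O(\sqrt\delta),\qquad x_{jH}=\zeta+O(\delta)\ \ (j\ne1),\qquad \zeta=\frac{1-a}{N-1}+O(\sqrt\delta).
\end{equation}

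\medskip\noindent\textbf{Step 3: server 1 is shortest and receives the final attempts.}
Restart the clock again. No server starts a batch before its level-$H$ fluid runs out. Until then it holds no short fluid, by the inequality in \eqref{eq:Y}. During a time $O(p)$, the new mass is $O(p)$ and its short work is $O(up)$. Hence
\[
x_{iH}(t)=x_{iH}(0)-t/p+O(\delta)
\]
until $x_{iH}$ first vanishes. Server~1 runs out at time $p(a+O(\sqrt\delta))$. The first of the other servers runs out later, at a time $t_2=p(\zeta+O(\delta))$. By \eqref{eq:H}, the total nonfinal mass at $t_2$ is $O(\delta)$.

New mass contributes $O(p\delta^{-2K})=O(\delta)$ to $\ell_1$, and final mass also contributes $O(\delta)$. So on $[0,t_2]$,
\[
\ell_1(t)\le(a-t/p)^++O(\sqrt\delta),\qquad \ell_j(t)\ge\zeta-t/p-O(\delta)\quad(j\ne1).
\]
By \eqref{eq:const}, $\zeta\ge4a-O(\sqrt\delta)$. Hence (D4) applies except in a last interval of length $O(p\sqrt\delta)$, in which only $O(\sqrt\delta)$ final mass is created. At time $t_2$, therefore,
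\begin{equation}\label{eq:F}
x_{1F}=b+O(\sqrt\delta),\qquad x_{jF}\le b_2+O(\sqrt\delta)\quad(j\ne1).
\end{equation}
The total final mass is $1+O(\sqrt\delta)$, so some server $j^*\ne1$ has $x_{j^*F}\ge\bar b-O(\sqrt\delta)$.

When server~1 runs out of level-$H$ fluid, there is no short fluid anywhere. The nonfinal work that reaches it in the next $t$ time units is at most $2p\Lambda t<t$. Since it holds final fluid, it starts a batch immediately at fluid scale. By then the $N$ servers have created final mass $Na+O(\sqrt\delta)$. This batch therefore has mass
\[
\beta_1=Nab+O(\sqrt\delta).
\]

\medskip\noindent\textbf{Step 4: return to $\mathcal G$.}
We keep the clock of Step~3. The total nonfinal work is $O(p)$, so server $j^*$ starts a batch at a time $t'\ge t_2$ with $t'=O(p)$. This batch has mass at least $\bar b-O(\sqrt\delta)$. For the same reason, server~1 starts its next batch at a time $t_3=\beta_1+O(p)$.

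Since $Nab<\bar b$, server $j^*$ does only final work on $[t',t_3]$. The nonfinal mass at $t'$ is $O(\delta)$. By \eqref{eq:trap}, only $O(\delta)$ mass reaches level $K+1$ during $[t',t_3]$. In particular, only $O(\delta)$ final mass is created during $[t_2,t_3]$. Using \eqref{eq:F} and $t_3<b_2$, we find that at time $t_3$:
\begin{itemize}
\item the early mass is $\Lambda t_3+O(\delta)$;
\item the new batch at server~1 has mass $b-t_3+O(\sqrt\delta)$;
\item every other server has final mass at most $b_2-t_3+O(\sqrt\delta)$;
\item the mass counted in (G2) is $O(\delta)$.
\end{itemize}
The scale has thus been multiplied by
\[
\Lambda t_3+\Lambda(b-t_3)+O(\sqrt\delta)=\nu+O(\sqrt\delta).
\]
For small $\delta$, this exceeds $r=(1+\nu)/2$. Moreover, (G1) and (G2) hold with strict inequality at the new scale, because $b-b_2=2\kappa\nu$ and $\delta=o(\sqrt\delta)$.

For large $n$, the approximating paths are therefore in $\mathcal G$, at scale at least $rn$, when this batch starts. The whole cycle takes less than $3$ units of fluid time, and the fluid never vanishes. Proposition~\ref{pr:crit}(b) gives transience. \qed

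\section*{Proof of Theorem~\ref{th:one}}

Let $\delta>0$ be small, and let the timeout be $\delta$. Take $\eta_1=\delta$ with probability $1-\delta$ and $\eta_1>\delta$ otherwise. Take $\eta_2=1/\delta$. Then $w=1+\delta$. We set $\rho=1-\delta$, so $\Lambda=10-O(\delta)$.

Give first attempts mass $1$ and second attempts mass $1/\delta$. Write $x_{i1}$ and $x_{i2}$ for the masses at server $i$, and let
\[
G=\sum_i\big((1+\delta)x_{i1}+x_{i2}\big).
\]
The discipline is nonpreemptive and runs in cycles. If $G=n$ at the start of a cycle, the cycle has three phases:
\begin{enumerate}
\item For time $10n$, all servers give priority to first attempts.
\item For time $n/10$, server~1 gives priority to second attempts and the others to first attempts.
\item For time $n/20$, server~1 gives priority to first attempts and the others to second attempts.
\end{enumerate}
A new cycle starts when the third phase ends, or when a job arrives at an empty network. Let $\mathcal G$ be the set of states at which a cycle starts, with scale $G$. Large scales are reachable, because arbitrarily many jobs may arrive in the first cycle.

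In a fluid limit, $G(t)=1+I(t)-10\delta t$, where $I$ is the total idle time of the servers. We claim that $I\ge0.01$ at the end of the cycle. For small $\delta$, this gives $G>1.005$ at that time, with $G>0$ throughout. The theorem then follows from Proposition~\ref{pr:crit}(b).

Suppose instead that $I<0.01$, so that $1-O(\delta)\le G\le1.01$ throughout. Each server receives a fraction between $a=0.01$ and $b=0.19$ of each flow. Since $\varepsilon=0$, any $k$ queues that are strictly longer than all the others together receive the fraction $(k/10)^2$. At a regular time, queues tied at the maximum have equal derivatives, and so do queues tied at the minimum.

\medskip\noindent\textbf{Phase 1.}
First-attempt fluid disappears in time $O(\delta)$. After that, second-attempt mass arrives at rate $\Lambda$, and each nonempty server removes it at rate $1-O(\delta)$.

If exactly $k\le9$ queues are longest, then $\max_ix_{i2}$ has derivative at most
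\[
\Lambda k/100-1+O(\delta)\le-0.1+O(\delta).
\]
The average of the $x_{i2}$ has derivative at least $-O(\delta)$. The gap between the maximum and the average starts at no more than $0.9+O(\delta)$, so it is zero at the end of the phase. All the $x_{i2}$ are then equal and lie in $[0.1-O(\delta),\,0.101]$.

\medskip\noindent\textbf{Phase 2.}
The servers $j\ne1$ hold no first-attempt fluid. Server~1 thus receives second-attempt mass at rate at least $a(1-b)\Lambda>0.08$. Hence $x_{12}$ stays positive, and server~1 keeps all the first attempts that it receives. Its queue has length at least $a\Lambda t$ at time $t$ into the phase, while the other queues have length $O(\delta)$.

After time $O(\delta)$, server~1 is therefore strictly longest and receives the fraction $a$. Second-attempt mass is then created at rate $(1-a)\Lambda=9.9-O(\delta)$. At the end of the phase,
\[
x_{11}\le0.01+O(\delta),\qquad x_{12}\le0.101-0.1+0.0099+O(\delta)\le0.011+O(\delta).
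\]
Meanwhile, the $k\le9$ queues tied at the minimum receive a fraction $1-(1-k/10)^2\ge0.11k$ of this flow. This exceeds their capacity $k$. So $x_{j2}\ge0.1-O(\delta)$ for all $j\ne1$ at the end of the phase.

\medskip\noindent\textbf{Phase 3.}
This phase lasts $0.05$, so the servers $j\ne1$ serve only second attempts throughout. Server~1 receives first-attempt mass at most $0.05\,b\Lambda\le0.095$. The second-attempt mass created is thus at most $0.105+O(\delta)$, and at most $0.02+O(\delta)$ of it goes to server~1.

Server~1 therefore works for at most $0.031+O(\delta)$ in this phase. It is idle for at least $0.019-O(\delta)$, which contradicts $I<0.01$ when $\delta$ is small. \qed

\end{document}
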